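# A sharp threshold for simultaneous envelopes in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous envelope model places all dependence between predictors and responses in a few principal components of each, which need not be the leading ones. We ask how strong this dependence must be before it can be found, when both dimensions are proportional to the sample size and neither marginal sample reveals those components. For normal data, arbitrary fixed envelope dimensions and general covariance spectra, we obtain a sharp threshold, given by the spectral radius of an explicit small matrix. Above it, a rotation test that needs no knowledge of the parameters has power tending to one, and a spectral estimator has nonvanishing overlap with the envelopes. Below it, no estimator does better than chance and, when the material variances lie in the bulk of the spectrum, no test is consistent. For one-dimensional envelopes the gains from the two reductions multiply. With continuous spectra, the number of observations per variable needed to find a weak correlation $\rho$ has order $\rho^{-2}$ for canonical correlation analysis, $\rho^{-4/3}$ with one envelope, and $\rho^{-1}$ with both.

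**Key Words:** Canonical correlations; contiguity; envelope model; free probability; phase transition; rotation test.

## 1 Introduction

Envelope methods improve on least squares in the regression of $Y\in\mathbb R^r$ on $X\in\mathbb R^p$ by discarding variation that is unrelated to the regression. Cook, Li and Chiaromonte (2010) did this for the responses, Cook, Helland and Su (2013) for the predictors, and Cook and Zhang (2015) for both at once. In the simultaneous envelope model a few *material* principal components of $X$ are correlated with a few of $Y$, and every other component is uncorrelated with all the rest.

Cook and Zhang stressed two features of this model. The material components may sit anywhere in the spectrum, so principal component analysis (PCA) need not find them. Also, the two reductions can reinforce each other. Their theoretical evidence for this synergy was a term in the variance of the estimator when both envelopes are known. We ask a prior question. When $p$ and $r$ are comparable to the sample size, when can the envelopes be found at all, and does assuming one of them help in finding the other?

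Related thresholds are known for particular methods and for isotropic noise. Bao et al. (2019) found the threshold of canonical correlation analysis (CCA), and Johnstone and Onatski (2020) studied tests based on the sample canonical correlations below it. Mergny and Zdeborová (2025) treated partial least squares (PLS), and a recent preprint (arXiv:2612.50207) treats ridge CCA. For a pair of correlated spikes in white noise, Keup and Zdeborová (2024) predicted the optimal threshold and Li (2025) attained it by counting cycles. The closest work is that of Du, Hu and Lepsveridze (2026). They proved matching upper and lower bounds for one correlated pair when each marginal covariance matrix is the identity or a rank-one perturbation of it.

In this article we determine the threshold for general immaterial covariance matrices and any fixed envelope dimensions. To our knowledge, both the threshold and its optimality are new outside the isotropic case. The extension changes the order of the answer. When the population eigenvalues are spread out, a material direction concentrates on a narrow band of sample principal components. Neither marginal sample shows which band matters, but the two samples together can.

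Several of our tools are borrowed. The spectral profiles of Section 3 are the eigenvector overlaps of Ledoit and Péché (2011). Our statistic is an analogue of cycle counts and nonbacktracking matrices (Bordenave, Lelarge and Massoulié, 2018; Li, 2025). Its null behavior reflects the spectral radius formula of Haagerup and Larsen (2000). The testing lower bound uses a second moment restricted to typical parameters with small overlap (Perry et al., 2018; Bandeira et al., 2022). The additional difficulty here is that the posterior distribution of an envelope involves an integral over all the immaterial eigenvectors. Lemmas 3 and 4 control this posterior without evaluating the integral.

Section 2 gives the model. Section 3 states the threshold, links it to PCA and CCA, and measures the gain from simultaneous reduction. Section 4 describes the test and the estimator, and Section 5 discusses limitations. Proofs are in the Supplement.

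We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\operatorname{sr}$ for the spectral radius, $\oplus$ for the direct sum, and $P_{\mathcal S}$ for the projection onto a subspace $\mathcal S$. Limits of random quantities are in probability. "With high probability" means with probability tending to one.

## 2 The model in high dimensions

Let $\mathbb X\in\mathbb R^{n\times p}$ and $\mathbb Y\in\mathbb R^{n\times r}$ hold $n$ independent observations of a normal vector $(X,Y)$ with mean zero. Unknown means would cost one observation. The simultaneous envelope model can be written as

$$
\begin{aligned}
\Sigma_X&=L\Omega L^T+L_0\Omega_0L_0^T,\qquad \Sigma_Y=R\Psi R^T+R_0\Phi_0R_0^T,\\
\Sigma_{XY}&=L\Omega^{1/2}\rho\,\Psi^{1/2}R^T .
\end{aligned}\tag{2.1}
$$

Here $(L,L_0)$ and $(R,R_0)$ are orthogonal, and $L\in\mathbb R^{p\times d_X}$ and $R\in\mathbb R^{r\times d_Y}$ span the two envelopes. Put $d=d_X+d_Y$ and choose the bases so that $\Omega\oplus\Psi=\operatorname{diag}(\omega_1,\dots,\omega_d)$. We say that indices $a\le d_X$ are on the $X$ side and the others on the $Y$ side. The singular values of the $d_X\times d_Y$ matrix $\rho$ are the canonical correlations, and $\|\rho\|<1$. The coefficient matrix is $\beta=\Sigma_X^{-1}\Sigma_{XY}$.

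Let $S_X=\mathbb X^T\mathbb X/n$ and $K_X=\mathbb X\mathbb X^T/n$, and likewise for $Y$. With the standardized material scores $U=\mathbb XL\Omega^{-1/2}$ and $V=\mathbb YR\Psi^{-1/2}$,

$$K_X=K_X^0+U\Omega U^T/n,\qquad K_Y=K_Y^0+V\Psi V^T/n,\tag{2.2}$$

where $K_X^0$, $K_Y^0$ and $(U,V)$ are independent. We drop the subscript in statements that apply to either side. The following conditions are assumed throughout.

**(A1)** $p/n\to c_X$ and $r/n\to c_Y$, both in $(0,\infty)\setminus\{1\}$, while $\Omega$, $\Psi$ and $\rho$ are fixed.

**(A2)** The eigenvalues of $\Sigma_X$ and $\Sigma_Y$ stay in a compact subset of $(0,\infty)$, and their empirical distributions converge weakly to $H_X$ and $H_Y$.

**(A3)** Every material variance satisfies $c\int t^2(t-\omega_a)^{-2}\,dH(t)>1$, where the integral may be infinite.

Condition (A3) puts each $\omega_a$ on the subcritical side of the PCA transition (Baik, Ben Arous and Péché, 2005; Bai and Yao, 2012). One result needs a stronger condition.

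**(A4)** Every material variance satisfies $\limsup_{\delta\downarrow0}\delta^{-2}H\{t:|t-\omega_a|<\delta\}=\infty$.

This holds at atoms of $H$, at points where $H$ has a positive continuous density, and at $H$-almost every point.

The eigenvectors are unknown. Let $P_1$ be the law of the data when $(L,L_0)$ and $(R,R_0)$ are independent and uniformly (Haar) distributed, and let $P_0$ be the corresponding law with $\rho=0$. Lower bounds under $P_1$ are therefore minimax bounds over orientations. They hold at every fixed orientation for orthogonally equivariant methods, which include CCA, PLS and envelope maximum likelihood.

## 3 The threshold

### 3.1 Definition and main results

The eigenvalue distribution of $K$ converges to a law $\mu$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu(x)$ is the unique solution in the upper half-plane of

$$z=-\frac1m+c\int\frac{t}{1+tm}\,dH(t),\qquad \operatorname{Im}z>0,\tag{3.1}$$

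and it extends continuously to the nonzero reals. On the support of $\mu$, define the *profile* of component $a$ by

$$w_a(x)=|1+\omega_am(x)|^{-2}\quad(x>0),\qquad w_a(0)=0 .$$

A continuous extension to $[0,\infty)$ is fixed in Section A. The profile describes how a material score is spread over the sample principal components.

**Lemma 1.** *Each $w_a$ is a bounded probability density with respect to $\mu$. For every continuous $f$, $n^{-1}U^Tf(K_X)U\to\operatorname{diag}_a\left(\int fw_a\,d\mu_X\right)$, and likewise for $V$.*

**Definition 1.** *For $a,a'$ on the same side let $\kappa_{aa'}=\int w_aw_{a'}\,d\mu-1$. Let $D_X$ and $D_Y$ be the diagonal matrices, of orders $d_X^2$ and $d_Y^2$, with these entries. The signal index is*

$$\lambda=\operatorname{sr}\{D_X(\rho\otimes\rho)D_Y(\rho\otimes\rho)^T\}.\tag{3.2}$$

When $d_X=d_Y=1$ there is one number $\kappa$ on each side, and

$$\lambda=\rho^4\kappa_X\kappa_Y .\tag{3.3}$$

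By an estimator of the $X$-envelope we mean a data-dependent subspace $\widehat{\mathcal S}\subseteq\mathbb R^p$ whose dimension is bounded in $n$. It *weakly recovers* the envelope if, for some $\epsilon>0$, $\|P_{\widehat{\mathcal S}}L\|\ge\epsilon$ with high probability. The same definition applies to $R$.

**Proposition 1.** *Suppose that $\lambda>1$.*

*(i) The test of $\beta=0$ in Section 4.2 has power tending to one. Its level is at most $\alpha$ for every $n$, $\Sigma_X$ and $\Sigma_Y$.*

*(ii) The estimators in Section 4.3 weakly recover both envelopes.*

**Proposition 2.** *Suppose that $\lambda<1$.*

*(i) Under $P_1$, every estimator of the $X$-envelope satisfies $\|P_{\widehat{\mathcal S}}L\|\to0$, and likewise for the $Y$-envelope. Every estimator of $\beta$ satisfies $\liminf E_1\|\widehat\beta-\beta\|_F^2\ge\|\beta\|_F^2$.*

*(ii) If (A4) holds, then $P_1$ is contiguous to $P_0$. Hence no test has both error probabilities tending to zero.*

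Proposition 2 applies even to procedures that know $\rho$ and all the population eigenvalues. The test in Proposition 1 uses none of these, nor the envelope dimensions.

### 3.2 Links to PCA and CCA

Taking $\rho=0$ in Proposition 2(i) shows that no method based on one marginal sample, PCA included, can find its envelope. The next result evaluates $\kappa$.

**Proposition 3.**

*(i) If $c<1$, then $\kappa_{aa}\ge 1/c-1$.*

*(ii) If $H$ is the point mass at $1$, then*
$$\kappa_{aa'}=\frac{\omega_a\omega_{a'}}{c-(\omega_a-1)(\omega_{a'}-1)} .$$

*(iii) Fix $\omega_a$ and $H$. If $H$ has a bounded density that is bounded away from zero near $\omega_a$, then $c^2\kappa_{aa}$ stays between two positive constants as $c\to0$.*

Consider $d_X=d_Y=1$. For $c_X+c_Y<1$, the largest sample canonical correlation separates from the others when $\rho^4(1/c_X-1)(1/c_Y-1)>1$ (Bao et al., 2019). By (i), this is the worst case of (3.3).

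For identity covariance matrices, (ii) gives the threshold $\rho^4=c_Xc_Y$. For spikes $s_X,s_Y$ added to the identity, whose latent factors have correlation $\varrho$, it gives
$$\lambda=\varrho^4\,\frac{s_X^2}{c_X-s_X^2}\,\frac{s_Y^2}{c_Y-s_Y^2}.$$
These agree with the CCA and Wishart thresholds of Du, Hu and Lepsveridze (2026).

### 3.3 Gain from simultaneous reduction

The predictor envelope model imposes no structure on $Y$, and its likelihood estimator is unchanged by nonsingular linear transformations of $Y$. All estimators with this invariance are subject to a threshold of their own.

**Proposition 4.** *Let $c_Y<1$, and let $\lambda_X$ be (3.2) with $D_Y$ replaced by $(1/c_Y-1)I$. If $\lambda_X>1$, some estimator invariant under nonsingular transformations of $Y$ weakly recovers the $X$-envelope. If $\lambda_X<1$, every such estimator satisfies $\|P_{\widehat{\mathcal S}}L\|\to0$ under $P_1$.*

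Take $d_X=d_Y=1$, $\rho>0$ and $c_X=c_Y=c$, with spectra as in Proposition 3(iii). Letting $n\to\infty$ and then $c\to0$ gives the following orders.

| Structure used | Critical $\rho^2$ | Critical $n/p$ |
|---|---|---|
| None (CCA) | $c$ | $\rho^{-2}$ |
| $X$-envelope only | $c^{3/2}$ | $\rho^{-4/3}$ |
| Simultaneous envelope | $c^{2}$ | $\rho^{-1}$ |

Thus for $c^2\ll\rho^2\ll c^{3/2}$ the predictor envelope can be found, but only by using the covariance structure of the responses as well. Identity covariance matrices hide this effect, since for them all three rows have the order of the first.

## 4 Testing and estimation

### 4.1 A weighted product

Write $K_a$ for $K_X$ or $K_Y$ according to the side of $a$. A *weighting* consists of continuous functions $f_1,\dots,f_d$ and a matrix $\theta\in\mathbb R^{d_X\times d_Y}$. Given a weighting, define

$$A=\bigoplus_{a=1}^d\left\{f_a(K_a)-\frac{\operatorname{tr}f_a(K_a)}nI_n\right\},\qquad \Theta=\begin{pmatrix}0&\theta\\ \theta^T&0\end{pmatrix}\otimes I_n,\qquad N=A\Theta .\tag{4.1}$$

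The *ideal* weighting is $f_a=w_a$ and $\theta=\rho$. Up to centering, $\det(I-N)^{-1/2}$ is then the normal approximation to the likelihood ratio that appears in Section E. Expanding its logarithm leads to the statistics $\operatorname{tr}N^k$.

### 4.2 A rotation test

Enumerate, as $j=1,2,\dots$, all weightings of all dimensions in which $\theta$ is rational and the $f_a$ are polynomials with rational coefficients. Let $J_n\to\infty$, as slowly as desired. We calibrate by random rotations (Langsrud, 2005).

1. Draw independent Haar $n\times n$ orthogonal matrices $O_1,\dots,O_n$, and put $O_0=I$.
2. For $j,k\le J_n$, compute $\operatorname{tr}N^k$ with weighting $j$ from each data set $(\mathbb X,O_i\mathbb Y)$. Standardize the value at $i=0$ by the mean and standard deviation of all $n+1$ values, using divisor $n+1$. Call the result $\widehat T_{jk}$, with $0/0=0$.
3. Reject $\beta=0$ if
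$$\sum_{j,k\le J_n}\frac{\widehat T_{jk}^2}{j(j+1)k(k+1)}\ge\frac1\alpha .$$

For slowly growing $J_n$ the cost is polynomial in $n$.

### 4.3 A spectral estimator

Use the ideal weighting, an even integer $k$ and an integer $q$. Both integers are sufficiently large constants, chosen in Section C. Take the $q$ leading left singular vectors of the upper left $nd_X\times nd_X$ block of $N^k$. Cut each into $d_X$ pieces $v\in\mathbb R^n$, and let $\widehat{\mathcal S}$ be the span of all the vectors $\mathbb X^Tv$. Exchanging the roles of $X$ and $Y$ gives the estimator of the $Y$-envelope.

## 5 Discussion

The index (3.2) separates the simultaneous envelopes that can be found from those that cannot. We have not treated the boundary $\lambda=1$, aspect ratios equal to one, or nonnormal data. For material variances that satisfy (A3) but not (A4), our lower bound covers estimation only.

The estimator of Section 4.3 uses the limiting parameters, and we prove only that its overlap does not vanish. Both procedures were designed to reach the threshold, and we have not studied them numerically. We also do not know whether the likelihood estimator of Cook and Zhang (2015) reaches the threshold when $p+r<n$.

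---

# Supplement: Proofs and Technical Details

The letter $C$ denotes constants that do not depend on $n$. We use three groups of published results.

**(R1)** Equation (3.1) holds. The law $\mu$ has an atom of mass $(1-c)_+$ at zero, and elsewhere has the continuous density $\operatorname{Im}m(x)/\pi$. With high probability the nonzero eigenvalues of $K$ lie in a fixed interval $[x_0,M]\subset(0,\infty)$. See Silverstein and Choi (1995) and Bai and Silverstein (2010).

**(R2)** Fix a self-adjoint polynomial in independent Gaussian orthogonal ensemble (GOE) matrices and deterministic matrices of bounded norm. Form its free model by replacing the GOE matrices with free semicircular variables that are free from the deterministic matrices. The normalized traces of the two polynomials differ by $o(1)$ almost surely, by Voiculescu's theorem. For every $\delta>0$, the spectrum of the first almost surely lies eventually within $\delta$ of the spectrum of the second (Fan, Sun and Wang, 2021, Section 4.2 of the arXiv version).

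**(R3)** For Haar $O\in SO(n)$ and smooth $g$, $\operatorname{var}g(O)\le Cn^{-1}E\|\nabla g\|_F^2$ (Meckes, 2019, Chapter 5).

## A Proof of Lemma 1

By independence, $n^{-1}U^T(K^0-z)^{-1}U\to m(z)I$. Put $\zeta=-1/m(z)$. Then (2.2) and the Woodbury identity give
$$n^{-1}U^T(K-z)^{-1}U\to\operatorname{diag}_a\frac{m}{1+\omega_am}=\operatorname{diag}_a\frac1{\omega_a-\zeta}.$$
The $a$th entry is the Stieltjes transform of a probability measure $\nu_a$. The imaginary part of (3.1) reads
$$\operatorname{Im}z=\operatorname{Im}\zeta\left\{1-c\int t^2|\zeta-t|^{-2}dH(t)\right\},\tag{A.1}$$
so the expression in braces is positive. By (A3) and Fatou's lemma, $\zeta$ stays a fixed distance from $\omega_a$. Hence $w_a=|\zeta|^2/|\zeta-\omega_a|^2$ is bounded, and so is the Stieltjes transform of $\nu_a$. It follows that $\nu_a$ is absolutely continuous, with density $\operatorname{Im}m/(\pi|1+\omega_am|^2)$. Thus $d\nu_a=w_a\,d\mu$. ∎

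We also need the corresponding statement in $\mathbb R^p$. Let $\tilde\mu$ be the limiting eigenvalue distribution of $S$, so that $\mu=c\tilde\mu$ on $(0,\infty)$. We have
$$L^TS^{j+1}L=n^{-1}\Omega^{1/2}U^TK^jU\Omega^{1/2}.$$
So the limiting spectral measure of the $a$th column of $L$ has $\tilde\mu$-density $c\omega_aw_a(x)/x$ on $(0,\infty)$. Its mass there is $\lim_{z\uparrow0}\omega_am/(1+\omega_am)$. This equals one if $c<1$. It is less than one if $c>1$, in which case $\tilde\mu$ has an atom at zero. There are therefore positive continuous functions $h_a$ on $[0,\infty)$ such that
$$L^TS^jL\to\operatorname{diag}_a\int x^jh_a\,d\tilde\mu\quad(j\ge0),\qquad w_a(x)=\frac{xh_a(x)}{c\,\omega_a}.\tag{A.2}$$
The second identity defines $w_a$ off the support of $\mu$.

## B Powers of $N$

Define $A_0$ and $N_0$ by (4.1) with $K^0$ in place of $K$. Let
$$\mathbf E=n^{-1/2}\{(I_{d_X}\otimes U)\oplus(I_{d_Y}\otimes V)\}.$$
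Its columns are indexed by the pairs $(a,a')$ on the same side. Let $D(f,g)$ be the diagonal matrix with entries $\operatorname{cov}_\mu(f_a,g_{a'})$, indexed by these pairs, and put
$$B(\theta,\theta')=\begin{pmatrix}0&\theta\otimes\theta'\\(\theta\otimes\theta')^T&0\end{pmatrix},\qquad \Gamma_0=D(f,f)B(\theta,\theta),\qquad\Gamma_1=D(f,w)B(\theta,\rho).$$
For the ideal weighting $\Gamma_0=\Gamma_1$, with spectral radius $\lambda^{1/2}$.

**Lemma 2.** *Fix a weighting and $\sigma>\operatorname{sr}(\Gamma_0)^{1/2}$. There is a constant $C$, independent of $k$, such that for each fixed $k\ge1$:*

*(a) $n^{-1}\operatorname{tr}N^k\to0$, $\;n^{-1}\|N_0^k\|_F^2\le C\sigma^{2k}+o_p(1)$, and $\|N_0^k\|\le Ck\sigma^k+o_p(1)$.*

*(b) $\mathbf E^TN^k\mathbf E\to\Gamma_1^k$.*

*(c) If the $f_a$ are polynomials and $k$ is even, then $\operatorname{tr}N^k-\operatorname{tr}N_0^k\to\operatorname{tr}\Gamma_1^k$.*

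*(d) If also $\sigma>\operatorname{sr}(\Gamma_1)$, then $\|N^k\|\le Ck^4\sigma^k+o_p(1)$.*

*Proof.* We may take the $f_a$ to be polynomials. Indeed, the limits and bounds obtained below for (a), (b) and (d) depend on $f$ only through powers of $\Gamma_0$ and $\Gamma_1$ and suprema on a fixed interval. For fixed $k$ they pass to uniform limits.

*Part (a).* Represent $K^0_X$ and $K_Y^0$ as multiples of $PW_1\Lambda_1W_1P$ and $PW_2\Lambda_2W_2P$. Here $W_1,W_2$ are GOE matrices of order $n+p+r$, and $P$ projects onto the first $n$ coordinates. The matrices $\Lambda_1,\Lambda_2$ carry $\Omega_0,\Phi_0$ on the remaining coordinates. In the free model these two elements are free in the algebra compressed by $P$ (Nica and Speicher, 2006, Lectures 12 and 14), and their laws tend to $\mu_X$ and $\mu_Y$. By (R2), applied to each of the $d^2$ blocks, it suffices to prove the claims about $N_0$ for its free counterpart $\mathsf n=\mathsf a\Theta$.

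The entries of $\mathsf n^k$ are sums of alternating products of centered elements, so they have trace zero. This gives $n^{-1}\operatorname{tr}N^k\to0$, because $N-N_0$ has bounded rank up to an error of norm $O_p(1/n)$. The inner product of two alternating products of the same type is the product of the covariances of their factors. Summing over pairs of paths with common endpoints gives
$$\|\mathsf n^k\|_2^2=e^T\Gamma_0^ke\le C\sigma^{2k},$$
where $e$ is the indicator vector of the pairs $(a,a)$.

For the operator norm we use the standard proof of Haagerup's inequality (see Ricard and Xu, 2006). The free product Hilbert space is spanned by a unit vector and by alternating tensors of centered functions. A centered function of one variable acts as $f^++f^\circ+f^-$. These three parts respectively add, modify and remove a leading tensor factor from that variable's side. In an alternating product, the only nonzero terms consist of a string of $+$ factors, then at most one $\circ$ factor, then a string of $-$ factors.

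Each entry of $(\mathsf a^+\Theta)^j$ acts by a projection followed by tensoring with the corresponding entry of $\mathsf n^j$. Hence $\|(\mathsf a^+\Theta)^j\|\le\|\mathsf n^j\|_2$. Taking adjoints gives the same bound for $(\mathsf a^-\Theta)^j$. So $\mathsf n^k$ is a sum of $2k+1$ terms, each of norm at most $C\sigma^k$.

*Parts (b)–(d).* Let $F=\bigoplus_a\{f_a(K_a)-f_a(K_a^0)\}$, $N_1=F\Theta$ and $\mathbf E_j=(\bigoplus_aK_a^0)^j\mathbf E$. By (2.2), $F$ is a finite sum $\sum\mathbf E_iC_{ij}\mathbf E_j^T$, where the $C_{ij}$ have fixed size and are $O_p(1)$. The matrix $A-A_0-F$ is $O_p(1/n)$ and is scalar on each block. By Lemma 1, $\mathbf E^TF\mathbf E\to D(f,w)$.

Let $W$ be any polynomial in $K_X^0$ and $K_Y^0$. Then $n^{-1}U^TWU$, $n^{-1}V^TWV$ and $n^{-1}U^TWV$ differ by $o_p(1)$ from $n^{-1}\operatorname{tr}W$ times $I$, $I$ and $\rho$, respectively. Together with freeness this gives, for $B=B(\theta,\rho)$ and $l\ge1$,
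$$\mathbf E_i^T(\Theta-\mathbf EB\mathbf E^T)\mathbf E_j\to0,\qquad \mathbf E_i^T\Theta N_0^l\mathbf E_j\to0,\qquad \mathbf E^TN_0^l\mathbf E_j\to0.\tag{B.1}$$
The first limit is the factorization of the normalized trace of $(K_X^0)^i(K_Y^0)^j$. For the other two, split the outer powers of $K^0$ into constants and centered parts. Every resulting word is a nonempty alternating product of centered factors.

Now expand $(N_0+N_1)^k$. By the first limit in (B.1), a $\Theta$ standing between two factors $F$, or between $F$ and $\mathbf E$, may be replaced by $\mathbf EB\mathbf E^T$. Thus $\mathbf E^TN_1^k\mathbf E\to\Gamma_1^k$ and $\operatorname{tr}N_1^k\to\operatorname{tr}\Gamma_1^k$. For $l\ge2$ we also have, in norm,
$$N_1^l=F\mathbf EB\Gamma_1^{l-2}\mathbf E^TF\Theta+o_p(1).\tag{B.2}$$
The other two limits in (B.1) remove every term of $\mathbf E^TN^k\mathbf E$ that contains $N_0$. This proves (b).

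Read cyclically, they also remove from $\operatorname{tr}N^k$ every term containing both $N_0$ and $N_1$. It remains to consider the scalar corrections. A term with one correction and otherwise only $A_0$ factors is $O_p(1/n)$ times the trace of an alternating centered word, and so is $o_p(1)$. All other terms with a correction are $O_p(1/n)$. This proves (c).

Finally, (B.1) gives $\|N_1N_0^lN_1\|\to0$. Therefore
$$N^k=N_0^k+\sum_{i+l+j=k,\ l\ge1}N_0^iN_1^lN_0^j+o_p(1),$$
and (d) follows from (a) and (B.2). ∎

## C Proof of Proposition 1

### C.1 The test

If $\beta=0$, the $n+1$ data sets are exchangeable, so $E\widehat T_{jk}^2\le1$. Markov's inequality gives the level.

Let $\lambda>1$. The ideal weighting has $\operatorname{sr}(\Gamma_1)^2>\operatorname{sr}(\Gamma_0)$. By continuity, so does some weighting $j$ in the enumeration. Fix it, and take $\sigma$ with $\operatorname{sr}(\Gamma_0)^{1/2}<\sigma<\operatorname{sr}(\Gamma_1)$. Put $t_k=\operatorname{tr}\Gamma_1^k$. Since $\limsup|t_k|^{1/k}=\operatorname{sr}(\Gamma_1)$ and $t_k=0$ for odd $k$, the ratio $t_k^2/(k^4\sigma^{2k})$ is unbounded over even $k$.

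For even $k$, let $T(O)$ and $T_0(O)$ be $\operatorname{tr}N^k$ and $\operatorname{tr}N_0^k$ computed from $(\mathbb X,O\mathbb Y)$. For skew-symmetric $\Delta$, the derivative of $T_0(e^{s\Delta}O)$ at $s=0$ is
$$k\operatorname{tr}\left[\{(-I_{d_X}\oplus I_{d_Y})\otimes\Delta\}N_0^k\right].$$
The law of $OK_Y^0O^T$ is the same on $O(n)$ and $SO(n)$. So (R3) and Lemma 2(a) give
$$\operatorname{var}_OT_0(O)\le v_k+o_p(1),\qquad v_k=Ck^2\sigma^{2k}.$$

The mean $\bar T=E_OT_0(O)$ depends only on the eigenvalues of $K_X^0$ and $K_Y^0$. Given these eigenvalues, $T_0(I)$ has the same law as $T_0(O)$. By Lemma 2(c), $T(I)-T_0(I)\to t_k$.

For Haar $O$, the pair $(U,OV)$ is independent of $(K_X^0,OK_Y^0O^T)$, and the normalized cross forms in $U$ and $OV$ tend to zero. The proof of Lemma 2(c) then applies with $\rho=0$ and gives $T(O)-T_0(O)\to0$. This difference is bounded when $\|K_X\|,\|K_Y\|\le M$. Hence $E_O\{T(O)-\bar T\}^2\le v_k+o_p(1)$.

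Fix $\delta>0$. With probability at least $1-2\delta-o(1)$, both
$$\{T(I)-\bar T-t_k\}^2\qquad\text{and}\qquad (n+1)^{-1}\sum_{i=0}^n\{T(O_i)-\bar T\}^2$$
are at most $2v_k/\delta$. On this event $|\widehat T_{jk}|\ge|t_k|\{\delta/(2v_k)\}^{1/2}-2$. For a suitable fixed $k$ this forces rejection once $J_n\ge\max(j,k)$. Since $\delta$ is arbitrary, the power tends to one.

### C.2 The estimator

Take $\lambda^{1/4}<\sigma<\lambda^{1/2}$ and an even $k$ with $Ck\sigma^k+1<\lambda^{k/2}/2$. Let $W$ be the upper left block of $N^k$, and let $\mathbf E_X=n^{-1/2}I\otimes U$. By Lemma 2(b),
$$\|\mathbf E_X^TW\mathbf E_X\|\ge\lambda^{k/2}-o_p(1).$$

Approximating the $w_a$ by polynomials shows that, with high probability, $N^k-N_0^k$ is within $1/2$ of a matrix whose rank is at most a constant $q$. So the $(q+1)$th singular value of $W$ is at most $\lambda^{k/2}/2$. Let $P$ project onto the $q$ leading left singular vectors. Since $\|\mathbf E_X\|\to1$,
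$$\|P\mathbf E_X\|\,\|W\|\ge\lambda^{k/2}/2-o_p(1).$$

As $\|W\|$ is bounded, one of the pieces $v$ satisfies $\|U^Tv\|\ge\epsilon\sqrt n$ for a fixed $\epsilon>0$. Weak recovery follows from $L^T\mathbb X^Tv=\Omega^{1/2}U^Tv$ and $\|\mathbb X^Tv\|\le\sqrt{nM}$. The index $\lambda$ is unchanged when $X$ and $Y$ are exchanged, so the same argument applies to $R$. ∎

## D The marginal posterior

Generate $L$ as $Z(Z^TZ)^{-1/2}$, where $Z\in\mathbb R^{p\times d_X}$ has independent $N(0,1/p)$ entries. Let $\pi_X$ be the conditional law of $Z$ given $\mathbb X$, which does not depend on $\rho$. Let $\gamma_X$ be the law under which the columns of $Z$ are independent $N\{0,h_a(S)/(cn)\}$.

**Lemma 3.** *There are constants $\epsilon_n\to0$ and sets $\mathcal A_X$, defined through the eigenvalues of $S$ and the matrices $Z^TS^jZ$, such that $Z\in\mathcal A_X$ with high probability. Whenever $Z\in\mathcal A_X$, we have $\|S\|\le M$, the eigenvalue distribution of $S$ is within Lévy distance $\epsilon_n$ of $\tilde\mu$, and*
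$$\|Z^TZ-I\|\le\epsilon_n,\qquad \frac{d\pi_X}{d\gamma_X}(Z)\le e^{n\epsilon_n}.$$

*Proof.* For each $j\ge0$, $Z^TS^jZ$ tends to the limit in (A.2), whether $Z$ is drawn from $\pi_X$ or from $\gamma_X$. Let $\mathcal A_X$ be the set on which it is within $\delta_n$ of this limit for all $j\le1/\delta_n$. Replace this set by the empty set unless $\|S\|\le M$, the Lévy distance is at most $\delta_n$, and $\gamma_X(\mathcal A_X)\ge1/2$. If $\delta_n\to0$ slowly enough, then $Z\in\mathcal A_X$ with high probability. Because $\pi_X(\mathcal A_X)\le1$, it now suffices to show that $\log(d\pi_X/d\gamma_X)$ oscillates by $o(n)$ on $\mathcal A_X$, uniformly in $S$.

The log density of $\gamma_X$ relative to the prior is a constant minus $\frac12\sum_aZ_a^T\{cn\,h_a(S)^{-1}-pI\}Z_a$. Polynomial approximation of $1/h_a$ on $[0,M]$ shows that its oscillation is $o(n)$.

The log density of $\pi_X$ relative to the prior is a constant plus
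$$-\frac n2\operatorname{tr}(\Omega^{-1}L^TSL)+nJ(y).$$
Here $y$ lists the eigenvalues of $L_0^TSL_0$ in decreasing order, and
$$J(y)=\frac1n\log\int\exp\left[-\frac n2\operatorname{tr}\{\operatorname{diag}(y)O\Omega_0^{-1}O^T\}\right]dO .$$
The trace term oscillates by $o(n)$. The function $J$ is symmetric and convex, with partial derivatives bounded by $\|\Omega_0^{-1}\|/2$. Its gradient at a decreasing vector is therefore bounded and decreasing. For $y,y'$ arising from two points of $\mathcal A_X$, summation by parts along the segment between them gives
$$|J(y)-J(y')|\le C\max_k\Big|\sum_{i\le k}(y_i-y_i')\Big|\le C\sup_{0\le t\le M}\Big|\int_t^M\Delta(s)\,ds\Big|,\tag{D.1}$$
where $\Delta(s)=\#\{i:y_i>s\}-\#\{i:y_i'>s\}$. The second inequality uses
$$\sum_{i\le k}y_i=\min_{0\le t\le M}\Big\{kt+\sum_i(y_i-t)_+\Big\}.$$

By interlacing, $|\Delta|\le d_X$. Moreover, $\sum_iy_i^j-\operatorname{tr}S^j=\operatorname{tr}\{(I-LL^T)S\}^j-\operatorname{tr}S^j$ is a fixed polynomial in the entries of $L^TS^iL$, $i\le j$. Hence
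$$\int_0^Mjs^{j-1}\Delta(s)\,ds=\sum_i\{y_i^j-(y_i')^j\}\to0$$
for every $j\ge1$, uniformly over $\mathcal A_X$. The indicators of the intervals $[t,M]$ form a compact subset of $L^1[0,M]$, in which polynomials are dense. So the right side of (D.1) tends to zero uniformly. ∎

## E Proof of Proposition 2(i)

Write $\pi=\pi_X\otimes\pi_Y$, $\gamma=\gamma_X\otimes\gamma_Y$ and $\mathcal A=\mathcal A_X\times\mathcal A_Y$, and use the ideal weighting. Given the eigenvectors, the likelihood ratio of (2.1) to the model with $\rho=0$ is
$$\ell=\det(I+\Theta)^{-1/2}\exp\left[-\tfrac12u^T\{(I+\Theta)^{-1}-I\}u\right],\qquad u=\operatorname{vec}(U,V).$$
Thus $\Lambda_n=dP_1/dP_0=\int\ell\,d\pi$, and the posterior under $P_1$ is $d\Pi=\ell\,d\pi/\Lambda_n$. Note that $P_1(\Lambda_n<e^{-\sqrt n})\le e^{-\sqrt n}$.

Define $\tilde U$, $\tilde V$, $\tilde u$ and $\tilde\ell$ by putting $Z_X,Z_Y$ in place of $L,R$. On $\mathcal A$ we have $\tilde U=U\{I+o(1)\}$, and likewise for $V$, so $\ell=e^{o(n)}\tilde\ell$.

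Under $\gamma$, the pair $(Z_X,Z_Y)$ is a linear function of a standard normal vector $g$. Write $\tilde u=Gg$. By (A.2), $GG^T=W:=\bigoplus_aw_a(K_a)$. In the variable $g$, the measure $\tilde\ell\,d\gamma$ has density proportional to $\exp(-g^TQ_1g/2)$, where
$$Q_t=I+G^T\{(I+t\Theta)^{-1}-I\}G,\qquad0\le t\le1 .$$
Apart from ones, $Q_t$ has the same eigenvalues as
$$I+W\{(I+t\Theta)^{-1}-I\}=(I-tN_*)(I+t\Theta)^{-1},\qquad N_*=(W-I)\Theta .\tag{E.1}$$

We have $\|N_*-N\|\to0$. Lemma 2(d), with $\lambda^{1/4}<\sigma<1$, gives a fixed $k$ for which $\|N_*^k\|\le1/2$ with high probability. The inverse of (E.1) is then bounded uniformly in $t$, so the eigenvalues of the symmetric matrix $Q_t$ are bounded away from zero. Since $Q_0=I$, continuity gives $Q_1\ge C^{-1}I$. By (E.1), Lemma 2(a) and the geometric decay of $\|N_*^j\|$,
$$\int\tilde\ell\,d\gamma=\det(I-N_*)^{-1/2}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}N_*^j}{2j}\Big)=e^{o_p(n)}.$$

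Lemma 3 now shows that $\Pi\le e^{o_p(n)}\gamma^*$ on $\mathcal A$, where $\gamma^*$ is the law under which $g\sim N(0,Q_1^{-1})$. Also $\Pi(\mathcal A)\to1$.

Take two independent draws from $\gamma^*$, the second marked by a prime. Each entry of $Z_X^TZ_X'$, $Z_Y^TZ_Y'$ and $n^{-1}(\tilde U,\tilde V)^T(\tilde U',\tilde V')$ is $n^{-1}$ times a bilinear form of bounded norm in two independent standard normal vectors of length $O(n)$. It exceeds any fixed $\delta$ in absolute value with exponentially small probability. Therefore two independent draws from $\Pi$ satisfy
$$L^TL'\to0,\qquad R^TR'\to0,\qquad n^{-1}(U,V)^T(U',V')\to0 .\tag{E.2}$$

If $\dim\widehat{\mathcal S}\le q$, the Cauchy–Schwarz inequality gives
$$E_1\|P_{\widehat{\mathcal S}}L\|_F^2\le\sqrt q\,E_1\|E_1(LL^T\mid\mathbb X,\mathbb Y)\|_F\le\{qE_1\|L^TL'\|_F^2\}^{1/2}\to0 .$$
The same holds for $R$. Finally, the posterior mean of $\beta$ has expected squared norm $E_1\operatorname{tr}(\beta^T\beta')\to0$. So the Bayes risk tends to $\|\beta\|_F^2$. ∎

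## F Delocalization of the material scores

Let $o_i$ be orthonormal eigenvectors of $K_X$, with eigenvalues $x_i$, and put $\xi_i=U^To_i$. Note that $\xi_i=0$ when $x_i=0$.

**Lemma 4.** *Under (A4), $n^{-1}\sum_i\|\xi_i\|^6=O_p(1)$. The same holds on the $Y$ side.*

*Proof.* Write $K=n^{-1}\sum_jt_jg_jg_j^T$ with independent standard normal $g_j$, where $g_1$ is a column of $U$ and $t_1=\omega$ is its material variance. Let $\nu=n^{-1}\sum_i(g_1^To_i)^2\delta_{x_i}$. We work on the event $\|K\|\le M$, on which $\nu(\mathbb R)\le M/\omega$. We claim that there are constants $b\ge M/\omega$ and $\tau_0$ such that, for large $n$ and every interval $\mathcal I$,
$$\Pr\{\nu(\mathcal I)>b|\mathcal I|,\ \|K\|\le M\}\le C\tau^{-3}\qquad\text{when }\tau:=n|\mathcal I|\in[\tau_0,n].\tag{F.1}$$

*The claim implies the lemma.* Each atom of $\nu$ lies in a maximal dyadic interval with $\nu(\mathcal I)>b|\mathcal I|$. Such an interval has $|\mathcal I|<1$ and $\nu(\mathcal I)\le2b|\mathcal I|$. Atoms in intervals with $\tau<\tau_0$ satisfy $(g_1^To_i)^2\le2b\tau_0$, so they contribute $O(n)$ to $\sum_i(g_1^To_i)^6$. Any other maximal interval contributes at most $(2b\tau)^3$. There are $O(n/\tau)$ dyadic intervals of length $\tau/n$ that meet $[0,M]$. By (F.1), their expected total contribution is at most $\sum_\tau Cn/\tau=O(n)$.

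*Proof of the claim.* Take $z$ with real part in $\mathcal I$ and imaginary part $|\mathcal I|$. For a set $J$ of indices, let $G_J$ be the resolvent at $z$ of $K$ with the terms $j\in J$ removed. Put $m_J=n^{-1}\operatorname{tr}G_J$, $G=G_\emptyset$ and $k=\lceil\tau^{1/4}\rceil$. If $|J|\le k$, then
$$|m_J-m_\emptyset|\le\pi k/\tau,\qquad \|G_J\|_F^2=n^2\operatorname{Im}m_J/\tau ,$$
the first by interlacing. Outside an event of probability $O(\tau^{-3})$ we also have
$$\left\|(n^{-1}g_i^TG_Jg_j)_{i,j\in J}-m_JI\right\|\le\tau^{-1/8}(1+|m_J|),\tag{F.2}$$
$$\sum_{j\in J}\|G_Jg_j\|^2\ge\tfrac k2\|G_J\|_F^2\qquad\text{if }|J|=k.\tag{F.3}$$
For (F.2), each entry has conditional $L^q$ norm at most $C_q\|G_J\|_F/n$, and we apply Markov's inequality with large $q$. For (F.3), the summands are conditionally independent and nonnegative, with mean $\|G_J\|_F^2$ and second moment at most three times its square. The failure probability is therefore at most $e^{-k/24}$.

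Let $s$ be a large constant. By (A4) there is $\delta\le1$ such that, for large $n$, at least $s\delta^2n$ indices satisfy $|t_j-\omega|<\delta$. Let $J$ be a uniformly chosen $k$-subset of these indices. Let $\mathbf g$ have columns $(t_j/n)^{1/2}g_j$, $j\in J$. Since $n^{-1}\sum_jt_j\|Gg_j\|^2\le M\|G\|_F^2$, with probability at least $1/2$ over the choice of $J$,
$$\|G\mathbf g\|_F^2\le\frac{2Mk}{s\delta^2n}\|G\|_F^2 .\tag{F.4}$$

Put $b=\max\{2/(\omega\delta),M/\omega\}$. Suppose that $\nu(\mathcal I)>b|\mathcal I|$, that (F.2) holds for $\{1\}$ and for $J$, and that (F.3) and (F.4) hold. We derive a contradiction for large $\tau$, which proves (F.1). Below, $C$ does not depend on $s$ or $\delta$.

We have $\operatorname{Im}(n^{-1}g_1^TGg_1)>b/2$ and
$$n^{-1}g_1^TGg_1=\omega^{-1}\left\{1-(1+\omega n^{-1}g_1^TG_{\{1\}}g_1)^{-1}\right\}.$$
Hence $|1+\omega n^{-1}g_1^TG_{\{1\}}g_1|\le\delta$. For large $\tau$, (F.2) then gives $|m_\emptyset|\le C$ and $\|I+\mathbf g^TG_J\mathbf g\|\le C\delta$. The resolvent identities
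$$G_J\mathbf g=G\mathbf g(I+\mathbf g^TG_J\mathbf g),\qquad G=G_J-G\mathbf g\mathbf g^TG_J$$
yield
$$\|G_J\mathbf g\|_F\le C\delta\|G\mathbf g\|_F,\qquad \|G\|_F\le\|G_J\|_F+C\delta\|G\mathbf g\|_F^2 .$$
By (F.3) and (F.4), the first of these gives $\|G_J\|_F^2\le C\|G\|_F^2/s$. Since $\|G\|_F\le Cn\tau^{-1/2}$, the second gives
$$1\le Cs^{-1/2}+\frac{Ck}{s\delta\sqrt\tau}.$$
This is false if we choose first $s$ and then $\tau_0$ large enough. ∎

## G Proof of Proposition 2(ii)

It suffices to show that $\Lambda_n$ is tight under $P_1$. Let $\Sigma_*$ be the covariance matrix of a row of $(U,V)$. For two draws of $(Z_X,Z_Y)$, let $\mathcal G$ be the event that the following hold.

1. Both draws lie in $\mathcal A$.
2. For both draws, $\sqrt n\|U^TU/n-I\|\le b$ and $n^{-1}\sum_i\|\xi_i\|^6\le b$, and likewise on the $Y$ side.
3. The matrix $G=n^{-1}(U,V,U',V')^T(U,V,U',V')$ is within $\epsilon$ of $\Sigma_*\oplus\Sigma_*$.

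Jointly with the data, a posterior draw has the same law as the true parameter. So, given $\eta>0$, Lemmas 3 and 4 and (E.2) provide a constant $b$ such that $\limsup E_1\Pi^{\otimes2}(\mathcal G^c)\le\eta$ for every $\epsilon>0$. We show that, for sufficiently small $\epsilon$,
$$E_1\{\Lambda_n\Pi^{\otimes2}(\mathcal G)\}=E_0\iint_{\mathcal G}\ell\ell'\,d\pi\,d\pi=O(1).\tag{G.1}$$
Then $\limsup P_1(\Lambda_n>x)\le2\eta+C/x$, which gives tightness.

### G.1 Averaging over a rotation

Replacing $\mathbb Y$ by $O\mathbb Y$ preserves $P_0$, $\pi$ and conditions 1 and 2. We may therefore replace $\ell\ell'$ times the indicator of condition 3 by its average over Haar $O$.

Let $G_X$ and $G_Y$ be the blocks of $G$ belonging to $(U,U')$ and $(V,V')$, and let $G_{XY}$ be the cross block. The Haar average equals the conditional expectation given $(G_X,G_Y)$ when all the scores are independent standard normal variables. Since $\ell\ell'$ is a ratio of Wishart densities, the average is
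$$\Upsilon=\frac{\int_{\text{condition 3}}\mathsf w_{\Sigma_*\oplus\Sigma_*}(G)\,dG_{XY}}{\mathsf w_I(G_X)\,\mathsf w_I(G_Y)}.$$
Here, in dimension $q$,
$$\mathsf w_\Sigma(G)=c_{n,q}(\det G)^{-(q+1)/2}\exp\left[-\tfrac n2\{\operatorname{tr}\Sigma^{-1}G-\log\det\Sigma^{-1}G-q\}\right],$$
and $c_{n,q}$ has order $n^{q(q+1)/4}$ by Stirling's formula.

Put $x=\sqrt n(G-\Sigma)$. When $\|G-\Sigma\|\le\epsilon$, Taylor expansion shows that the density of $x$ lies between constant multiples of
$$\exp\{-\tfrac14(1\pm C\epsilon)\|\Sigma^{-1/2}x\Sigma^{-1/2}\|_F^2\}.$$
Up to the factor $1\pm C\epsilon$, this is the exponent of the limiting normal law of $x$. Under that law, with $\Sigma=\Sigma_*\oplus\Sigma_*$, the subvector
$$y=n^{-1/2}\{\operatorname{vec}(U^TU'),\operatorname{vec}(V^TV')\}$$
has covariance matrix $I+B$, where $B=B(\rho,\rho)$. Integrate the upper bound in the numerator of $\Upsilon$, and use the lower bound and condition 2 in the denominator. The powers of $n$ cancel, and we get
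$$\Upsilon\le C_b\exp\left[\tfrac12y^T\{I-(I+B)^{-1}+C\epsilon I\}y\right]1\{\|y\|\le C\epsilon\sqrt n\},\tag{G.2}$$
where $C$ does not depend on $b$.

### G.2 Averaging over signs

Let $D=D_X\oplus D_Y$. The diagonal entries of $I+D$ are the positive numbers $\int w_aw_{a'}\,d\mu$. For $0\le t\le1$,
$$(I+D)^{-1}+(I+tB)^{-1}-I=(I+D)^{-1}(I-tDB)(I+tB)^{-1}.$$
This symmetric matrix is nonsingular because $\operatorname{sr}(DB)=\lambda^{1/2}<1$. It is positive definite at $t=0$, and hence at $t=1$. So there is $\delta>0$ such that, with $Q_\delta=(1+\delta)I+D$ and all small $\epsilon$,
$$I-(I+B)^{-1}+C\epsilon I\le(1-\delta)Q_\delta^{-1}.\tag{G.3}$$

Reflecting $Z_X'$ along an eigenvector of $S_X$ with positive eigenvalue preserves $\pi_X$ and conditions 1 and 2. It changes the sign of one term of $U^TU'=\sum_i\xi_i\xi_i'^T$. We may thus attach independent random signs to these terms, on both sides. Averaging over the signs gives $Ee^{v^Ty}\le e^{v^TQv/2}$ for all $v$, where
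$$Q=Q_X\oplus Q_Y,\qquad Q_X=n^{-1}\sum_i\xi_i'\xi_i'^T\otimes\xi_i\xi_i^T,$$
and $Q_Y$ is defined likewise.

If $\|Q-I-D\|\le\delta$, then $Q\le Q_\delta$. Integrating over $v\sim N\{0,(1-\delta)Q_\delta^{-1}\}$ gives
$$E\exp\{\tfrac12(1-\delta)y^TQ_\delta^{-1}y\}\le\delta^{-(d_X^2+d_Y^2)/2}.$$
By (G.2) and (G.3), these pairs contribute $O(1)$ to (G.1).

### G.3 The remaining pairs

Under $\gamma_X$, the vectors $\tilde\xi_i=\tilde U^To_i$ are independent $N\{0,\operatorname{diag}_aw_a(x_i)\}$. Under conditions 1 and 2, replacing $\xi$ by $\tilde\xi$ changes $Q_X$ by $o(1)$. Deleting the terms with $\max(\|\tilde\xi_i\|,\|\tilde\xi_i'\|)>\tau$ then changes it by at most $4b/\tau^2$.

Under $\gamma_X^{\otimes2}$, what remains is an average of independent bounded matrices. Its mean is within $C/\tau^2+o(1)$ of $I+D_X$. The same holds on the $Y$ side. Choose $\tau$ large, and apply Hoeffding's inequality and Lemma 3. The pairs that satisfy conditions 1 and 2 and have $\|Q-I-D\|>\delta$ then have $\pi^{\otimes2}$-probability at most $e^{-c_0n}$. The constant $c_0>0$ does not depend on $\epsilon$.

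By (G.2), $\Upsilon\le C_be^{C\epsilon^2n}$. These pairs therefore contribute $o(1)$ once $C\epsilon^2<c_0$. This proves (G.1). ∎

## H Proofs of Propositions 3 and 4

*Proposition 3(i).* The density $w_a$ vanishes off a set of $\mu$-measure $c$. The Cauchy–Schwarz inequality gives $\int w_a^2\,d\mu\ge1/c$.

*Proposition 3(ii).* On the positive part of the support, (3.1) and (A.1) give $\zeta=1+\sqrt c\,e^{i\phi}$ with $0\le\phi\le\pi$, and
$$x=|\zeta|^2=1+c+2\sqrt c\cos\phi,\qquad d\mu=\frac{2c}{\pi x}\sin^2\phi\,d\phi .$$
Put $s_a=(\omega_a-1)/\sqrt c$, so that $|s_a|<1$ by (A3). Then
$$w_a=\frac{x}{c(1-2s_a\cos\phi+s_a^2)}=\frac xc\sum_{j\ge0}s_a^j\,\frac{\sin(j+1)\phi}{\sin\phi}.\tag{H.1}$$
Orthogonality of the sines yields
$$\int w_aw_{a'}\,d\mu=\frac{1+c+\sqrt c\,(s_a+s_{a'})}{c(1-s_as_{a'})}.$$
Subtracting one gives the result.

*Proposition 3(iii).* Let $\varepsilon=|\zeta-\omega_a|$. If $\varepsilon$ is below a fixed small constant, restricting the integral in (A.1) to $|t-\omega_a|\le\varepsilon$ gives $1\ge c/(C\varepsilon)$. So $\varepsilon\ge c/C$ for small $c$, and
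$$\int w_a^2\,d\mu\le\sup_{\operatorname{supp}\mu} w_a\le(1+C\omega_a/c)^2 .$$

For the lower bound, take $\zeta_0=\omega_a+iy$ with $y=2\pi c\sup_tt^2H'(t)$. Define $z_0$ by (3.1) with $m=-1/\zeta_0$. By (A.1), $\operatorname{Im}z_0\ge y/2$, so uniqueness gives $m(z_0)=-1/\zeta_0$. The function $g(x)=\operatorname{Im}(x-z_0)^{-1}$ satisfies
$$0\le g\le2/y,\qquad\int g\,d\mu\le y/\omega_a^2,\qquad\int gw_a\,d\mu=1/y .$$
The Cauchy–Schwarz inequality now gives $\int w_a^2\,d\mu\ge\omega_a^2/(2y^2)$. ∎

*Proposition 4.* A nonsingular transformation of $Y$ changes $\Sigma_Y$ to $(1-c_Y)RR^T+R_0R_0^T$ and preserves $\rho$. The joint law of $L$ and an invariant estimator is the same in the original and transformed models. The transformed model satisfies (A3), and by Proposition 3(ii) its index is $\lambda_X$. Proposition 2(i) gives the negative statement.

In the transformed model, (H.1) shows that each $Y$-side profile equals $1/c_Y$ on the positive part of the support. We may extend it by that value to $[x_0,M]$. With high probability, $w_a(K_Y)$ is then $1/c_Y$ times the projection onto the column space of $\mathbb Y$. Use this multiple of the projection in Section 4.3. The resulting estimator is invariant, and by Proposition 1(ii) it weakly recovers the $X$-envelope when $\lambda_X>1$. ∎
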